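\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Finite Termination of the Proximal Point Method without Weak Sharp Minima: the Possible Sets of Constant Parameters on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real-valued convex function with a minimizer on an $n$-dimensional Hadamard manifold, we study the set of constant parameters for which the exact proximal point method terminates from every starting point. Under weak sharp minima this set is $(0,\infty)$. We determine which sets occur in general. On each such manifold they are $\emptyset$ and $(0,\infty)$ if $n=1$, exactly the $G_\delta$ sets if $n=2$, and exactly the coanalytic sets if $n\geq3$. For $n\geq 2$, every $G_\delta$ set is obtained from a function whose sharpness degenerates at no more than one solution.
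\end{abstract}

\section{Introduction}
Let $M$ be a Hadamard manifold of finite dimension $n\geq1$, let $f:M\to\mathbb R$ be convex, and suppose that the problem
\begin{equation}\label{eq:P}
\min_{p\in M} f(p)
\end{equation}
has a nonempty solution set $U$. Given $\lambda>0$ and $p^0\in M$, the exact proximal point method with constant parameter is
\begin{equation}\label{eq:prox}
p^{k+1}=J_\lambda(p^k):=\argmin_{p\in M}\Big\{f(p)+\frac\lambda2\,d^2(p,p^k)\Big\}.
\end{equation}
Ferreira and Oliveira \cite{FO} showed that $\{p^k\}$ converges to a point of $U$. We say that it \emph{terminates} if $p^k\in U$ for some $k$, and we call
\[
\Lambda(f):=\{\lambda>0:\ \text{the sequence \eqref{eq:prox} terminates for every }p^0\in M\}
\]
the \emph{termination set} of $f$. Bento and Cruz Neto \cite{BC} proved termination when $U$ is a set of weak sharp minimizers, that is, when
\begin{equation}\label{eq:wsm}
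f(q)\geq \min f+\alpha\, d_U(q),\qquad q\in M,
\end{equation}
for some $\alpha>0$, where $d_U$ is the distance to $U$. Their parameters may vary in any compact subinterval of $(0,\infty)$. In particular, \eqref{eq:wsm} gives $\Lambda(f)=(0,\infty)$.

In linear spaces, results of this kind go back to Rockafellar \cite{R76}, Luque \cite{Lu}, Ferris \cite{Fe}, and Burke and Ferris \cite{BF}. Weak sharp minima on manifolds were introduced by Li et al.\ \cite{LMWY}. After \cite{BC}, termination on Hadamard manifolds was obtained for monotone vector fields by Wang et al.\ \cite{WLLY} and for variational inequalities by Nguyen \cite{Ng}, again under sharpness assumptions. These sufficient conditions do not distinguish one constant parameter from another. Neither does the necessary and sufficient condition of Bauschke et al.\ \cite[Proposition 3.1]{BDNP} for even functions on the real line. For the related ball-proximal method, Richt\'arik and Li \cite[Appendix E]{RL} give an example in which a larger radius costs an additional step, although both runs terminate.

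It is therefore natural to try to improve the theorem of \cite{BC} by weakening \eqref{eq:wsm} to a condition on $f$ that is equivalent to termination, whatever the parameter. One would at least expect termination to survive a decrease of $\lambda$, which lengthens the steps. We show that both expectations fail as soon as $n\geq2$, and we determine exactly how badly. On any given $M$, the subsets of $(0,\infty)$ of the form $\Lambda(f)$ are the following (Theorem~\ref{th:main}):
\begin{center}
\begin{tabular}{ll}
$n=1$: & $\emptyset$ and $(0,\infty)$;\\
$n=2$: & the $G_\delta$ sets;\\
$n\geq3$: & the coanalytic sets, a class containing all Borel sets.
\end{tabular}
\end{center}
For instance, on the Euclidean or hyperbolic plane there is a Lipschitz convex function for which the method terminates from every starting point exactly when $\lambda$ is irrational. For another function this happens exactly when $\lambda>1$. In these examples \eqref{eq:wsm} holds outside each neighborhood of one particular solution, with $\alpha$ depending on the neighborhood. Termination exactly for rational $\lambda$ is impossible on surfaces and possible in every higher dimension. We do not know of an earlier example, even in $\mathbb R^n$, with $\emptyset\neq\Lambda(f)\neq(0,\infty)$.

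Our solution set has an acute corner. Near the corner we place convex terms at widely separated scales, each of which tests whether $\lambda$ lies in a prescribed interval. If it does, the iterates are deflected and can no longer converge to the corner. Otherwise they can proceed to the next scale. A convex set in a surface has only countably many corners. In higher dimensions it can have a Cantor set of them, each with its own list of tests, and this accounts for the difference between $n=2$ and $n\geq3$. For counterexamples to other properties of convex algorithms, built from infinitely many nested convex sets, see Bolte and Pauwels \cite{BP}.

Section~\ref{sec:2} fixes the notation and lists the standard facts that we use. Section~\ref{sec:3} proves the restrictions on $\Lambda(f)$. Section~\ref{sec:4} contains the construction and the main theorem, and Section~\ref{sec:5} comments on its scope.

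\section{Notation and terminology}\label{sec:2}

\subsection{Preliminaries on Riemannian geometry}
A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature; see \cite{Sa}. Each $\exp_p$ is a diffeomorphism, $\|\exp_p^{-1}q\|=d(p,q)$, and $\frac12d^2(\cdot,q)$ is smooth with gradient $-\exp_p^{-1}q$ at $p$. For all $x,y,q\in M$,
\begin{equation}\label{eq:cos}
d^2(x,q)\geq d^2(x,y)+d^2(y,q)-2\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle .
\end{equation}
The open ball with center $p$ and radius $r$ is denoted by $B(p,r)$.

\subsection{Convexity on Hadamard manifolds}
For this subsection see \cite{Ud,FO,LLM,LMWY}. Convexity always refers to geodesics. The subdifferential of a convex function $f:M\to\mathbb R$ is
\[
\partial f(p)=\{w\in T_pM:\ f(q)\geq f(p)+\langle w,\exp_p^{-1}q\rangle\text{ for all }q\in M\}.
\]
It is nonempty and compact, and the map $\partial f$ is locally bounded with closed graph. The sum rule $\partial(f_1+f_2)=\partial f_1+\partial f_2$ holds. Write $t_+=\max\{t,0\}$. If $\varphi$ is convex and of class $C^1$ near $p$, then
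\begin{equation}\label{eq:hinge}
\partial(\varphi_+)(p)=\Theta(\varphi(p))\grad\varphi(p),\qquad
\Theta(t):=\begin{cases}\{0\},&t<0,\\ [0,1],&t=0,\\ \{1\},&t>0.\end{cases}
\end{equation}
The normal cone to a closed convex set $U$ at $p\in U$ is
\[
N_U(p)=\{w\in T_pM:\ \langle w,\exp_p^{-1}q\rangle\leq0\text{ for all }q\in U\}.
\]
The nearest point projection $\Pi_U$ is continuous, and $\Pi_U(x)=p$ if and only if $\exp_p^{-1}x\in N_U(p)$. If $U$ is the solution set of \eqref{eq:P}, then $\partial f(p)\subset N_U(p)$ for $p\in U$.

\subsection{Sets of parameters}
A subset of $(0,\infty)$ is $G_\delta$ if it is a countable intersection of open sets, and $F_\sigma$ if its complement is $G_\delta$. It is \emph{analytic} if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and \emph{coanalytic} if its complement is analytic. The projection to $(0,\infty)$ of a Borel subset of $(0,\infty)\times M$ is analytic. Every Borel set is coanalytic, and some coanalytic sets are not Borel; see \cite[Section 14]{Ke}.

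\section{Proximal Point and Termination Sets on Hadamard Manifolds}\label{sec:3}
In this section $f$ is any convex function with solution set $U\neq\emptyset$. We start with the basic properties of the method.

\begin{proposition}\label{pr:basic}
Let $\lambda>0$, $x,y\in M$ and $q\in U$.
\begin{itemize}
\item[i)] $y=J_\lambda(x)$ if and only if $\lambda\exp_y^{-1}x\in\partial f(y)$.
\item[ii)] The limit $P_\lambda(x):=\lim_kJ_\lambda^k(x)$ exists and belongs to $U$.
\item[iii)] $d^2(J_\lambda(x),q)+d^2(x,J_\lambda(x))\leq d^2(x,q)$. Consequently,
\[
d(P_\lambda(x),q)\leq d(x,q),\qquad d(x,P_\lambda(x))\leq2d_U(x).
\]
\item[iv)] $J_\lambda(x)$ and $P_\lambda(x)$ are jointly continuous in $(\lambda,x)$.
\end{itemize}
\end{proposition}
\begin{proof}
Items i) and ii) are in \cite{FO}. For $y=J_\lambda(x)$, item i) gives $\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle\leq0$, so \eqref{eq:cos} yields the first inequality of iii). The second follows by iteration, and the third by taking $q=\Pi_U(x)$.

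By iii), $J$ is locally bounded, and by i) its graph is closed. Hence it is continuous. Given $(\lambda,x)$ and $\varepsilon>0$, choose $k$ with $d_U(J_\lambda^k(x))<\varepsilon$. For $(\lambda',x')$ near $(\lambda,x)$, the point $J^k_{\lambda'}(x')$ is within $\varepsilon$ of both $U$ and $J^k_\lambda(x)$. Then iii) gives $d(P_{\lambda'}(x'),P_\lambda(x))<5\varepsilon$.
\end{proof}

For a sequence \eqref{eq:prox} with limit $p$, put $g^k:=\lambda\exp^{-1}_{p^k}p^{k-1}\in\partial f(p^k)$. Then
\begin{equation}\label{eq:slope}
\|g^k\|\to0,\qquad f(p^k)-f(p)\leq\|g^k\|\,d(p^k,p).
\end{equation}
For $p\in U$, let $D_p$ be the set of $\lambda$ for which some sequence \eqref{eq:prox} converges to $p$ without terminating. The complement of $\Lambda(f)$ is $\bigcup_{p\in U}D_p$.

\begin{proposition}\label{pr:gap}
For each $p\in U$ there is $c>0$ such that $\lambda\in D_p$ if and only if some $x\in M$ satisfies
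\begin{equation}\label{eq:gap}
P_\lambda(x)=p,\qquad J_\lambda(x)\neq p,\qquad \lambda\, d(x,p)<c.
\end{equation}
In particular, $D_p$ is an $F_\sigma$ set.
\end{proposition}
\begin{proof}
Let $V$ be the closure of $\{w/\|w\|:0\neq w\in\partial f(p)\}$. The continuous function $v\mapsto\max_{w\in\partial f(p)}\langle w,v\rangle$ is positive on the compact set $V$. Let $c>0$ be a lower bound for it on $V$, with $c=1$ if $V=\emptyset$.

If $\lambda\in D_p$, a late term of a nonterminating sequence with limit $p$ satisfies \eqref{eq:gap}. Conversely, assume \eqref{eq:gap} and suppose that the sequence starting at $x$ terminates. The least $N$ with $p^N=p$ is at least $2$. For $y=p^{N-1}$ we have $0\neq\lambda\exp_p^{-1}y\in\partial f(p)$, and so $f(y)-f(p)\geq c\,d(y,p)$. By \eqref{eq:slope} and Proposition~\ref{pr:basic} iii),
\[
c\leq\|g^{N-1}\|=\lambda d(p^{N-2},p^{N-1})\leq\lambda d(p^{N-2},p)\leq\lambda d(x,p),
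\]
a contradiction.

The pairs $(\lambda,x)$ satisfying \eqref{eq:gap} form the intersection of a closed and an open subset of $(0,\infty)\times M$. This set is a countable union of compact sets, and so is its projection $D_p$.
\end{proof}

The next result shows that dependence on $\lambda$ can arise only at corners of $U$. Its proof begins with the known fact that proximal sequences approach their limits along normal directions; see \cite{R21,BKW} for linear spaces.

\begin{proposition}\label{pr:line}
If $N_U(p)$ is contained in a line, then $D_p=\emptyset$ or $D_p=(0,\infty)$.
\end{proposition}
\begin{proof}
Suppose that, for some parameter, $p^k\to p$ without terminating. Let $v$ be a cluster point of the unit vectors $\exp_p^{-1}p^k/d(p^k,p)$. For $q\in U$ we have $d(p^k,q)\geq d(p,q)$, and expanding $d^2(\cdot,q)$ at $p$ gives $v\in N_U(p)$. By \eqref{eq:slope}, $\langle w,v\rangle\leq0$ for every $w\in\partial f(p)$. Since $\partial f(p)\subset N_U(p)\subset\mathbb Rv$,
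\begin{equation}\label{eq:ray}
\partial f(p)\subset\{-tv:t\geq0\}.
\end{equation}
We now fix an arbitrary $\lambda>0$ and find a point satisfying \eqref{eq:gap}.

On $M\setminus U$ consider the continuous unit field $\nu(x)=-\exp_x^{-1}\Pi_U(x)/d_U(x)$. Applying \eqref{eq:cos} with vertex $\Pi_U(x)$ and with vertex $x$ gives $\langle\nu(x),\exp_x^{-1}q\rangle\leq0$ for $q\in U$. Thus the cluster points of $\nu(x)$ as $x\to p$ lie in $N_U(p)$, and hence in $\{v,-v\}$. Extend $v$ to a continuous vector field $X$. Choose $\delta>0$ with $2\lambda\delta<c$ such that $\langle\nu,X\rangle$ has no zero in $B(p,3\delta)\setminus U$, and let $W$ be the part of this set where $\langle\nu,X\rangle>0$.

As $x\to p$ in $W$, we have $\nu(x)\to v$. Every $g\in\partial f(x)$ satisfies $\langle g,\nu(x)\rangle\geq0$, so by \eqref{eq:ray} the only cluster point of these subgradients is $0$. Choose $\delta'\in(0,\delta)$ such that $\|g\|\leq\lambda\delta$ whenever $g\in\partial f(x)$, $x\in W$ and $d(x,p)\leq\delta'$.

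For small $t>0$, the point $y_0=\exp_p(tv)$ projects to $p$ and lies in $W$. Run the method backwards: pick $g_j\in\partial f(y_j)$ and put $y_{j+1}=\exp_{y_j}(g_j/\lambda)$, so that $J_\lambda(y_{j+1})=y_j$. Suppose that $y_j\in W$ and $d(y_j,p)\leq\delta'$. The segment from $y_j$ to $y_{j+1}$ stays within $2\delta$ of $p$, and it misses $U$ because $f\geq f(y_j)$ on it. By connectedness it lies in $W$. Moreover,
\[
f(y_{j+1})\geq f(y_j)+\|g_j\|^2/\lambda,\qquad \|g_j\|\geq (f(y_0)-f(p))/\delta'.
\]
As $f$ is bounded on balls, we eventually reach a point $x_t\in W$ with $\delta'\leq d(x_t,p)\leq2\delta$. It satisfies $d(P_\lambda(x_t),p)=d(P_\lambda(y_0),p)\leq t$.

Let $x$ be a cluster point of $x_t$ as $t\to0$. Then $P_\lambda(x)=p\neq x$, so $x\notin U$, and therefore $x\in W$. If $J_\lambda(x)=p$, then \eqref{eq:ray} gives $-v\in N_U(p)$ and $x=\exp_p(-sv)$ with $s>0$. Along this geodesic $\nu$ is the velocity, so $\langle\nu,X\rangle$ is negative near $p$ and hence at $x$. This contradicts $x\in W$. Thus \eqref{eq:gap} holds.
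\end{proof}

\begin{corollary}\label{co:upper}
The set $\Lambda(f)$ is coanalytic. If $n=2$, it is $G_\delta$. If $n=1$, it is $\emptyset$ or $(0,\infty)$.
\end{corollary}
\begin{proof}
The complement of $\Lambda(f)$ is the projection of the Borel set $\bigcap_k\{(\lambda,x):J_\lambda^k(x)\notin U\}$. If $n=1$, Proposition~\ref{pr:line} applies at every $p\in U$. If $n=2$, it applies unless $N_U(p)$ has interior. The open sets $\exp_p(\operatorname{int}N_U(p))$ project to distinct points of $U$, so they are disjoint, and only countably many are nonempty. Hence $\bigcup_pD_p$ is either $(0,\infty)$ or, by Proposition~\ref{pr:gap}, a countable union of $F_\sigma$ sets.
\end{proof}

\section{Convex Functions with a Prescribed Termination Set}\label{sec:4}
Until Theorem~\ref{th:main}, we assume $n\geq2$ and fix a point $o\in M$ and a coanalytic set $\Lambda\subset(0,\infty)$. We first build the solution set, which does not depend on $\Lambda$.

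\begin{proposition}\label{pr:corner}
There are Lipschitz convex functions $u,h:M\to\mathbb R$ and a ball $\Omega=B(o,\rho)$ such that:
\begin{itemize}
\item[i)] $u$ and $h$ are smooth, with positive definite Hessians, near $\overline\Omega$;
\item[ii)] $\Gamma:=\{p\in\Omega:u(p)=h(p)=0\}$ is a submanifold of dimension $n-2$ containing $o$, and on $\Gamma$
\begin{equation}\label{eq:gram}
\|\grad u\|^2=\|\grad h\|^2=\tfrac23,\qquad\langle\grad u,\grad h\rangle=-\tfrac13;
\end{equation}
\item[iii)] $U:=\{u\leq0,\ h\leq0\}$ is compact, and $d_U\leq C(u_++h_+)$ on $M$ for some $C$.
\end{itemize}
\end{proposition}
\begin{proof}
In normal coordinates at $o$, let $\varphi_1=x_1+\frac12\sum_{i\geq3}x_i^2$ and $\varphi_2=x_2$. Let $G$ be the Gram matrix of their gradients, which is the identity at $o$. Near $o$ put $(\psi_1,\psi_2)^T=G^{-1/2}(\varphi_1,\varphi_2)^T$. The gradients of $\psi_1,\psi_2$ are orthonormal along their common zero set $\Gamma_0$. For $X\in T_o\Gamma_0$ we have $\Hess\psi_1(X,X)=\|X\|^2$ and $\Hess\psi_2(X,X)=0$. Define
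\[
\tilde u=\frac{\psi_1}{\sqrt6}+\frac{\psi_2}{\sqrt2}+\kappa(\psi_1^2+\psi_2^2),\qquad
\tilde h=\frac{\psi_1}{\sqrt6}-\frac{\psi_2}{\sqrt2}+\kappa(\psi_1^2+\psi_2^2).
\]
At $o$, each Hessian is the sum of $2\kappa(d\psi_1^2+d\psi_2^2)$ and a fixed form that is positive definite on $\ker d\psi_1\cap\ker d\psi_2$. Fix $\kappa$ so large that both are positive definite. Choose $\rho$ such that, on $\overline{B(o,4\rho)}$, the Hessians remain positive definite and the common zeros of $\tilde u,\tilde h$ are the points of $\Gamma_0$. Then \eqref{eq:gram} holds at these zeros.

Take $L$ with $|\tilde u|,|\tilde h|<L\rho$ on that ball, and put $\ell=L(d(o,\cdot)-2\rho)$. Let $u=\max\{\tilde u,\ell\}$ on $B(o,4\rho)$ and $u=\ell$ outside $B(o,3\rho)$, and define $h$ in the same way. The definitions agree on the overlap. Both functions are Lipschitz and locally convex, hence convex, and they equal $\tilde u,\tilde h$ near $\overline\Omega$. This gives i), ii) and the compactness of $U$.

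The error bound follows from the usual Slater argument. For small $t>0$, at $q=\exp_o(-t\grad\psi_1)$ we have $\max\{u,h\}=-\eta<0$. If $\max\{u(x),h(x)\}=\mu>0$, the point at fraction $\mu/(\mu+\eta)$ of the segment from $x$ to $q$ lies in $U$. So $d_U(x)\leq\mu\,d(x,q)/\eta$, which suffices on $B(o,3\rho)$. Outside this ball, $h=\ell\geq Ld_U/3$.
\end{proof}

Next we encode $\Lambda$ by intervals, using the standard description of analytic sets by trees \cite{Ke}. Subsets of $\{2,3,\dots\}$ are identified with points of the Cantor space $\{0,1\}^{\{2,3,\dots\}}$.

\begin{proposition}\label{pr:code}
There are numbers $a_m,b_m$, $m\geq2$, with
\begin{equation}\label{eq:ab}
1/m\leq a_m,\qquad a_m+1/m\leq b_m\leq m,
\end{equation}
and a nonempty closed family $\mathcal K$ of subsets of $\{2,3,\dots\}$ such that, for $\lambda>0$:
\begin{itemize}
\item[i)] if $\lambda\in\Lambda$, then every infinite $S\in\mathcal K$ contains infinitely many $m$ with $\lambda\in[a_m+1/m,\,b_m-1/m]$;
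\item[ii)] if $\lambda\notin\Lambda$, then some infinite $S\in\mathcal K$ contains only finitely many $m$ with $\lambda\in(a_m-1/m,\,b_m+1/m)$.
\end{itemize}
If $\Lambda$ is $G_\delta$, then $\mathcal K$ can be chosen to have one element.
\end{proposition}
\begin{proof}
Call $(I,I')$ a \emph{pair} if $I$ is a compact interval contained in an open interval $I'\subset(0,\infty)$. Given a pair, choose $[a,b]\subset I'$ with $I\subset(a,b)$. For all large $m$, the numbers $a_m=a$ and $b_m=b$ satisfy \eqref{eq:ab} and
\[
I\subset[a_m+1/m,\,b_m-1/m],\qquad(a_m-1/m,\,b_m+1/m)\subset I'.
\]
So the members of any countable indexed family of pairs can be given distinct labels $m$ with these properties. For unused labels, put $a_m=1$ and $b_m=2$.

Suppose first that $\Lambda=\bigcap_jO_j$, with $O_j$ open and decreasing. Replacing $O_j$ by $O_j\cup(j,\infty)$, we may assume $O_j\neq\emptyset$. Write each component of each $O_j$ as $\bigcup_{i\in\mathbb Z}[t_i,t_{i+1}]$ with $t_i$ strictly increasing, and take all the pairs $([t_i,t_{i+1}],(t_{i-1},t_{i+2}))$. A point of $\Lambda$ lies in $I$ for infinitely many members of this family. Any other point lies in $I'$ for only finitely many. Let $\mathcal K=\{S\}$, where $S$ is the set of labels used.

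If $\Lambda$ is not $G_\delta$, its complement is nonempty and equals $\phi(\mathbb N^{\mathbb N})$ for a continuous $\phi$. List the pairs with rational endpoints as $(I_k,I_k')$, $k\geq1$, repeating each infinitely often. To a sequence $s\in\mathbb N^k$ assign $(I_k,I'_k)$ if $\phi(\omega)\notin I_k'$ for every $\omega$ extending $s$. Otherwise assign $([k+1,k+2],(k,k+3))$. Let $m(s)$ be the label of this member of the family.

Let $\mathcal K$ consist of the sets $m(T)$, where $T$ is a set of nonempty finite sequences that is totally ordered by extension and contains the nonempty initial segments of its members. These conditions are closed. The infinite sets $T$ are exactly the sets of initial segments of points $\omega\in\mathbb N^{\mathbb N}$. Along such an $\omega$, the number $\phi(\omega)$ lies in only finitely many of the assigned open intervals, which proves ii). If $\lambda\neq\phi(\omega)$, choose a rational pair with $\lambda\in I$ and $\phi(\omega)\notin\overline{I'}$. By continuity of $\phi$, this pair is assigned to infinitely many initial segments of $\omega$. This proves i).
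\end{proof}

We can now define the function. If $\Lambda$ is $G_\delta$, take $\mathcal K$ with one element and put $K=\{o\}$. Otherwise assume $n\geq3$. Then $\Gamma$ contains an arc, and hence a compact set $K$ homeomorphic to $\mathcal K$. In both cases, write $S(z)\in\mathcal K$ for the set corresponding to $z\in K$.

The sets $\{z\in K:m\in S(z)\}$ and $\{z\in K:m\notin S(z)\}$ are compact and disjoint. Choose a smooth $\chi_m:M\to[0,1]$ that equals $1$ near the first set, equals $0$ near the second, and has compact support in $\Omega\cap\{d_K<1/m\}$. For $2\leq m<j$, put $\chi_{m,j}=\chi_j\prod_{m<i<j}(1-\chi_i)$. Choose positive numbers $\sigma_2,\sigma_3,\dots$ successively, so small that:
\begin{itemize}
\item $\sigma_2\leq1/4$, and $2\sigma_2^2$ is less than every eigenvalue of $\Hess u$ on $\overline\Omega$;
\item $\sigma_{j+1}\leq\sigma_j^4$;
\item for every $z\in K$, the ball $B(z,\sqrt{\sigma_j})$ lies in $\Omega$, and $\chi_2,\dots,\chi_j$ are constant on it;
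\item the gradient and Hessian of $\chi_{m,j}$ have norm at most $\sigma_j^{-1/2}$ for $2\leq m<j$.
\end{itemize}
In particular, $\sigma_m$ tends to zero faster than every power of $1/m$. The functions $r_m:=\sum_{j>m}\sigma_j\chi_{m,j}$ are of class $C^2$. Since $\sum_j\chi_{m,j}\leq1$ and $\sum_{j>m}\sqrt{\sigma_j}\leq2\sigma_m^2$,
\begin{equation}\label{eq:r}
0\leq r_m\leq\sigma_m^4,\qquad\|\grad r_m\|\leq 2\sigma_m^2,\qquad \|\Hess r_m\|\leq2\sigma_m^2.
\end{equation}
Thus $u_m:=u-r_m$ is convex. Also, for $z\in K$,
\begin{equation}\label{eq:const}
r_i\equiv\sigma_j\ \text{ on }B(z,\sqrt{\sigma_j})\quad\text{if $j$ is the least element of $S(z)$ greater than $i$.}
\end{equation}
Define
\begin{equation}\label{eq:f}
f:=h_++\sum_{m\geq2}\sigma_mf_m,\qquad
f_m:=a_m(u_m)_++b_m(u_m+h)_++m\,(u_m-\sigma_m^2)_+ .
\end{equation}

\begin{proposition}\label{pr:limit}
The function $f$ is convex and Lipschitz, its minimum is $0$, and its solution set is $U$. For each neighborhood $V$ of $K$ there is $\alpha>0$ with $f\geq\alpha d_U$ on $M\setminus V$. If a sequence \eqref{eq:prox} does not terminate, then its limit $z$ belongs to $K$ and $S(z)$ is infinite.
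\end{proposition}
\begin{proof}
Each $f_m$ is convex and nonnegative, vanishes on $U$, and has Lipschitz constant $O(m)$. So the series converges to a Lipschitz convex function vanishing on $U$. Proposition~\ref{pr:corner} iii) and $u_+\leq(u_m)_++r_m$ give constants $C_m$ with
\begin{equation}\label{eq:eb}
d_U\leq C_mf+Cr_m .
\end{equation}
Since $r_m\to0$, the function $f$ has no zeros outside $U$. For large $m$ we have $r_m=0$ on $M\setminus V$, which gives $\alpha$.

If $z\notin K$, or if $S(z)$ is finite, then $r_m(z)=0$ for some $m$. As $r_m\geq0$ is of class $C^2$, we get $r_m(p^k)=O(d^2(p^k,z))$. Proposition~\ref{pr:basic} iii), \eqref{eq:eb} and \eqref{eq:slope} now give $d(p^k,z)\leq2d_U(p^k)=o(d(p^k,z))$. So the sequence terminates.
\end{proof}

For the next two propositions, fix $\lambda>0$ and $z\in K$ with $S=S(z)$ infinite. For large $m\in S$, abbreviate $\sigma=\sigma_m$, $a=a_m$ and $b=b_m$. Constants in $O(\cdot)$ do not depend on $m$. We need two local formulas.

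First, let $y\in B(z,\sqrt\sigma)$ satisfy $u(y)<\sigma$ and $h(y)\leq0$. By \eqref{eq:const}, $r_i(y)\geq\sigma$ for $i<m$, so these $f_i$ vanish near $y$. By \eqref{eq:hinge} and the sum rule, $\partial f(y)$ consists exactly of the vectors
\begin{equation}\label{eq:g}
g=\sigma\big(A\grad u_m(y)+B\grad h(y)\big)+e,
\end{equation}
where $e\in\partial\big(\sum_{i>m}\sigma_if_i\big)(y)$ and, with all functions evaluated at $y$,
\begin{equation}\label{eq:AB}
\begin{gathered}
A=as_1+bs_2+ms_3,\qquad B=bs_2+s_0/\sigma,\\
s_0\in\Theta(h),\quad s_1\in\Theta(u_m),\quad s_2\in\Theta(u_m+h),\quad s_3\in\Theta(u_m-\sigma^2).
\end{gathered}
\end{equation}
Here $\|e\|=O(\sum_{i>m}i\sigma_i)=O(\sigma^3)$.

Second, let $g$ have the form \eqref{eq:g} with such an $e$, where now $A,B$ are any real numbers with $t:=\sigma(|A|+|B|)\leq\sqrt\sigma$. Put $x=\exp_y(g/\lambda)$, $\Delta u=u(x)-u(y)$ and $\Delta h=h(x)-h(y)$. Taylor's formula, \eqref{eq:gram} and \eqref{eq:r} give
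\[
\lambda\Delta u=\tfrac\sigma3(2A-B)+O(E),\qquad\lambda\Delta h=\tfrac\sigma3(2B-A)+O(E),
\]
where $E:=\sigma^3+t^2+t\,d(y,z)$. Equivalently,
\begin{equation}\label{eq:lin}
\sigma A=\lambda(2\Delta u+\Delta h)+O(E),\qquad\sigma B=\lambda(\Delta u+2\Delta h)+O(E).
\end{equation}

The heart of the argument is that a nonterminating sequence with limit $z$ cannot bypass the tests indexed by $S$.

\begin{proposition}\label{pr:kill}
If a sequence \eqref{eq:prox} converges to $z$ without terminating, then $\lambda\notin[a_m+1/m,\,b_m-1/m]$ for all large $m\in S$.
\end{proposition}
\begin{proof}
\emph{Step 1: the sequence lies in a sector.} Let $\xi=\grad u+\grad h$. By \eqref{eq:gram} and \eqref{eq:r}, on a neighborhood of $z$ we have $\|\xi\|\leq1$, $\langle\grad h,\xi\rangle\geq1/4$, and $\langle\grad u_i,\xi\rangle\geq0$ for all $i$. At a point of this neighborhood where $h>0$, every subgradient $g$ of $f$ therefore satisfies $\langle g,\xi\rangle\geq1/4$. (Apply the sum rule to a partial sum and its tail, whose Lipschitz constant tends to zero.) Since $\|g^k\|\to0$, we have $h(p^k)\leq0$ for large $k$. For these $k$, we get $u(p^k)>0$ and $d(p^k,z)\leq2d_U(p^k)\leq2Cu(p^k)$.

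Both $u$ and $h$ have negative derivative at $z$ in the direction $w=-(2\grad u+3\grad h)(z)$. So $q=\exp_z(\varepsilon w)\in U$ for some $\varepsilon>0$. Expanding $d^2(p^k,q)\geq d^2(z,q)$ at $z$ gives
\[
2u(p^k)+3h(p^k)\geq-O(d^2(p^k,z)).
\]
After discarding finitely many terms, we may thus assume that, for all $k\geq0$,
\begin{equation}\label{eq:sector}
u(p^k)>0,\qquad-\tfrac34u(p^k)\leq h(p^k)\leq0,\qquad d(p^k,z)\leq2Cu(p^k).
\end{equation}

\emph{Step 2: the iteration that crosses the level $u=\sigma$.} Let $m\in S$ be large, and let $k$ be the last index with $u(p^k)\geq\sigma$. Then $k\geq1$. Put $x=p^k$ and $y=p^{k+1}$. By \eqref{eq:sector}, $d(y,z)=O(\sigma)$, so $g=\lambda\exp_y^{-1}x$ has the form \eqref{eq:g}, \eqref{eq:AB}. We have $0\leq A\leq3m$ and $B\geq0$. If $s_0=0$, then $B\leq m$. If $s_0>0$, then $h(y)=0$, and convexity gives $\langle g,\grad h(y)\rangle\leq\lambda h(x)\leq0$, whence $B=O(m)$. In either case, $d(x,z)=O(m\sigma)$, and \eqref{eq:lin} holds with $E=O(m^2\sigma^2)$.

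\emph{Step 3: we have}
\begin{equation}\label{eq:sync}
u(x)+h(x)\leq\sigma.
\end{equation}
Suppose not, so that also $u(x)>\sigma$. Note that $x\in B(z,\sqrt\sigma)$ and $u(x)<\sqrt\sigma\leq\sigma_{m-1}^2$. By \eqref{eq:const}, each $r_i$ with $i<m$ is constant near $x$, and its value is either $\sigma$ or at least $\sigma_{m-1}$. In the second case $f_i$ vanishes near $x$. In the first case, which includes $i=m-1$, we have $f_i=(a_i+b_i)(u-\sigma)+b_ih$ near $x$. Then \eqref{eq:gram} and \eqref{eq:ab} give
\[
\langle\grad f_i(x),\grad h(x)\rangle=\frac{b_i-a_i}3+O(m^2\sigma)\geq\frac1{4m}.
\]
The subgradients of $h_+$ are nonnegative multiples of $\grad h$, and those of $\sum_{i\geq m}\sigma_if_i$ have norm $O(m\sigma)$. Since $g^k\in\partial f(x)$, convexity of $h$ yields
\[
h(p^{k-1})\geq h(x)+\frac1\lambda\langle g^k,\grad h(x)\rangle\geq\frac{\sigma_{m-1}}{4m\lambda}-O(m\sigma).
\]
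As $\sigma_{m-1}\geq\sigma^{1/4}$, the right-hand side is positive for large $m$. This contradicts \eqref{eq:sector}.

\emph{Step 4: the test.} By \eqref{eq:sector} and \eqref{eq:sync}, $u(x)\leq4\sigma$. Hence $\Delta u$ and $\Delta h$ are $O(\sigma)$, and \eqref{eq:lin} gives $A=O(1)$. For large $m$ this forces $s_3<1$, and so $u_m(y)\leq\sigma^2$. Thus $u(y)$ and $h(y)$ are $O(\sigma^2)$. Using \eqref{eq:lin} again, together with $u(x)\geq\sigma$, $h(x)\leq0$ and \eqref{eq:sync}, we obtain
\begin{align*}
B&=\frac\lambda\sigma\big(u(x)+2h(x)\big)+O(m^2\sigma)\leq\lambda+O(m^2\sigma),\\
A-B&=\frac\lambda\sigma\big(u(x)-h(x)\big)+O(m^2\sigma)\geq\lambda-O(m^2\sigma).
\end{align*}
Assume that $a+1/m\leq\lambda\leq b-1/m$. Since $m^2\sigma=o(1/m)$, it follows for large $m$ that $B<b$ and $A-B>a$. By \eqref{eq:AB}, the first inequality forces $s_2<1$, and the second forces $s_3>0$. Therefore
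\[
u(y)+h(y)\leq r_m(y)\leq\sigma^4,\qquad u(y)\geq\sigma^2.
\]
This is incompatible with the inequality $u(y)+h(y)\geq u(y)/4$ from \eqref{eq:sector}.
\end{proof}

\begin{proposition}\label{pr:pass}
If $\lambda\notin(a_m-1/m,\,b_m+1/m)$ for all large $m\in S$, then some sequence \eqref{eq:prox} converges to $z$ without terminating.
\end{proposition}
\begin{proof}
Consider the compact sets
\[
Y_m=\{x:\ h(x)=0,\ u(x)=\sigma_m,\ d(x,z)\leq2\sigma_m\},
\]
which are disjoint from $U$. By \eqref{eq:gram}, the vector $(2\grad u+\grad h)(z)$ is tangent to the hypersurface $\{h=0\}$ and has norm $\sqrt2$, and the derivative of $u$ along it is $1$. Hence $Y_m\neq\emptyset$ for large $m$. We shall connect these sets by backward steps.

\emph{Step 1: aiming a backward step.} Let $m\in S$ be large, and let $(\theta,\varphi)$ be either $(1,u)$ or $(\sigma,u_m)$. Suppose that $h(y)=0$ and $d(y,z)\leq2\theta\sigma^2$, and fix a vector $e$ as in \eqref{eq:g}. We claim that there are $A,B$ for which the vector \eqref{eq:g} and the point $x=\exp_y(g/\lambda)$ satisfy
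\begin{equation}\label{eq:aim}
\begin{gathered}
(A,B)=\lambda\theta(2,1)+O(\theta\sigma),\\
h(x)=0,\qquad\varphi(x)=\theta\sigma,\qquad d(x,z)\leq2\theta\sigma.
\end{gathered}
\end{equation}
Indeed, for $(A,B)$ in the square $Q=[0,3\lambda\theta]^2$, the quantities $E$, $u(y)$ and $r_m(x)$ are all $O(\theta\sigma^2)$. So \eqref{eq:lin} gives, uniformly on $Q$,
\[
F(A,B):=\frac\lambda\sigma\big(2\varphi(x)+h(x),\ \varphi(x)+2h(x)\big)=(A,B)+O(\theta\sigma).
\]
For large $m$, the continuous map $(A,B)\mapsto(A,B)-F(A,B)+\lambda\theta(2,1)$ sends $Q$ into itself. Brouwer's theorem gives a fixed point, and this point satisfies the first three assertions in \eqref{eq:aim}. The last follows from $d(x,y)=\sqrt2\,\theta\sigma+O(\theta\sigma^2)$. If $(A,B)$ also has the form \eqref{eq:AB}, then $g\in\partial f(y)$, and so $J_\lambda(x)=y$.

\emph{Step 2: passing one test.} Let $m'$ be the successor of $m$ in $S$, and let $y\in Y_{m'}$. Then $d(y,z)\leq2\sigma^4$, and $u_m(y)=0$ by \eqref{eq:const}. Taking $s_0=s_3=0$ shows that \eqref{eq:AB} at $y$ allows every $(A,B)$ with
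\begin{equation}\label{eq:low}
0\leq B\leq b,\qquad0\leq A-B\leq a.
\end{equation}

If $\lambda\leq a-1/m$, apply Step 1 with $\theta=1$. Both $B$ and $A-B$ equal $\lambda+O(\sigma)$, so \eqref{eq:low} holds. We obtain $x\in Y_m$ with $J_\lambda(x)=y$.

If $\lambda\geq b+1/m$, first apply Step 1 with $\theta=\sigma$. Now $B$ and $A-B$ equal $\lambda\sigma+O(\sigma^2)$ and lie in $[0,1/m]$, so \eqref{eq:low} holds again. We obtain $y'$ with $J_\lambda(y')=y$, $h(y')=0$, $u_m(y')=\sigma^2$ and $d(y',z)\leq2\sigma^2$. At $y'$ we have $s_1=s_2=1$, while $s_0$ and $s_3$ are free. So \eqref{eq:AB} allows every $(A,B)$ in
\[
[a+b,\ a+b+m]\times[b,\ b+1/\sigma].
\]
For large $m$ this rectangle contains the pair $\lambda(2,1)+O(\sigma)$ given by Step 1 at $y'$ with $\theta=1$. We obtain $x\in Y_m$ with $J^2_\lambda(x)=y$.

\emph{Step 3: passing all tests.} List the sufficiently large elements of $S$ as $m_0<m_1<\cdots$. The number of iterations used in Step 2 depends only on $m$. Hence there are integers $0=k_0<k_1<\cdots$ such that, for each $j$, the compact set
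\[
\{x:\ J_\lambda^{k_i}(x)\in Y_{m_i}\text{ for }0\leq i\leq j\}
\]
is nonempty. These sets decrease, so they have a common point. The sequence starting there visits every $Y_{m_i}$. It therefore never enters $U$, and its limit is $z$.
\end{proof}

We now have the complete description of termination sets.

\begin{theorem}\label{th:main}
Let $M$ be a Hadamard manifold of finite dimension $n\geq1$, and let $\Lambda\subset(0,\infty)$. There is a convex function $f:M\to\mathbb R$ having a minimizer and satisfying $\Lambda(f)=\Lambda$ if and only if one of the following holds:
\begin{itemize}
\item[i)] $n=1$, and $\Lambda$ is $\emptyset$ or $(0,\infty)$;
\item[ii)] $n=2$, and $\Lambda$ is $G_\delta$;
\item[iii)] $n\geq3$, and $\Lambda$ is coanalytic.
\end{itemize}
In cases ii) and iii), $f$ can be chosen Lipschitz, with minimum $0$ and a compact solution set $U$ independent of $\Lambda$. If moreover $\Lambda$ is $G_\delta$, one can arrange that there is a point $o\in U$ such that, for each neighborhood $V$ of $o$, the inequality $f\geq\alpha_Vd_U$ holds on $M\setminus V$ with some $\alpha_V>0$.
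\end{theorem}
\begin{proof}
Necessity is Corollary~\ref{co:upper}. For $n=1$ we have $M=\mathbb R$, and the functions $x^2$ and $|x|$ give the two sets. For $n\geq2$, take $f$ from \eqref{eq:f}. If $\lambda\in\Lambda$, a nonterminating sequence is excluded by Propositions~\ref{pr:limit}, \ref{pr:kill} and \ref{pr:code} i). If $\lambda\notin\Lambda$, one exists by Propositions~\ref{pr:code} ii) and \ref{pr:pass}. The additional properties are in Proposition~\ref{pr:limit}.
\end{proof}

\begin{corollary}\label{co:borel}
The set of positive rationals is a termination set on $M$ if and only if $n\geq3$. For $n\geq3$, let $\mathcal C$ be the space of nonnegative convex functions vanishing exactly on the set $U$ above, with the topology of locally uniform convergence. The functions satisfying \eqref{eq:wsm} form an $F_\sigma$ subset of $\mathcal C$, whereas $\{f\in\mathcal C:1\in\Lambda(f)\}$ is not a Borel subset of $\mathcal C$.
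\end{corollary}
\begin{proof}
The positive rationals form a Borel set which, by Baire's theorem, is not $G_\delta$. The functions satisfying \eqref{eq:wsm} form the set $\bigcup_j\{f\in\mathcal C:f\geq d_U/j\}$. Finally, choose $f\in\mathcal C$ with $\Lambda(f)$ not Borel. The map $\lambda\mapsto f/\lambda$ is continuous into $\mathcal C$, and $1\in\Lambda(f/\lambda)$ if and only if $\lambda\in\Lambda(f)$.
\end{proof}

\section{Final Remarks}\label{sec:5}
For $n\geq2$, the freedom in the choice of parameter in the theorem of Bento and Cruz Neto can be lost entirely when sharpness degenerates at a single solution. Any exact criterion for termination must then involve $\lambda$. For $n\geq3$, Corollary~\ref{co:borel} shows that even for a fixed $\lambda$ no Borel condition on $f$ is an exact criterion.

These results concern exact steps, constant parameters, and termination from every starting point. Our examples are nonsmooth and use infinitely many scales. We have not determined the possible sets of variable parameter sequences, nor whether termination can depend on $\lambda$ for a semialgebraic convex function on $\mathbb R^n$.

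\begin{thebibliography}{99}
\bibitem{BDNP} H. H. Bauschke, M. N. Dao, D. Noll, H. M. Phan, Proximal point algorithm, Douglas--Rachford algorithm and alternating projections: a case study, J. Convex Anal. 23 (2016); arXiv:1501.06603.
\bibitem{BKW} H. H. Bauschke, M. Krishan Lal, X. Wang, Directional asymptotics of Fej\'er monotone sequences, Optim. Lett. 17 (2023).
\bibitem{BC} G. C. Bento, J. X. Cruz Neto, Weak sharp minima and finite termination of the proximal point method for convex functions on Hadamard manifolds, arXiv:1205.4763 (2012).
\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553--603.
\bibitem{BF} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340--1359.
\bibitem{FO} O. P. Ferreira, P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002), 257--270.
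\bibitem{Fe} M. C. Ferris, Finite termination of the proximal point algorithm, Math. Program. 50 (1991), 359--366.
\bibitem{Ke} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{LLM} C. Li, G. L\'opez, V. Mart\'in-M\'arquez, Monotone vector fields and the proximal point algorithm on Hadamard manifolds, J. Lond. Math. Soc. 79 (2009), 663--683.
\bibitem{LMWY} C. Li, B. S. Mordukhovich, J. Wang, J.-C. Yao, Weak sharp minima on Riemannian manifolds, SIAM J. Optim. 21 (2011), 1523--1560.
\bibitem{Lu} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, SIAM J. Control Optim. 22 (1984), 277--293.
\bibitem{Ng} L. V. Nguyen, Weak sharpness and finite termination for variational inequalities on Hadamard manifolds, Optimization Online (2019).
\bibitem{RL} P. Richt\'arik, H. Li, A sharper theory of ball-proximal optimization: convergence and radius selection, arXiv:2609.35147 (2026).
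\bibitem{R76} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{R21} R. T. Rockafellar, Advances in convergence and scope of the proximal point algorithm, J. Nonlinear Convex Anal. 22 (2021), 2347--2374.
\bibitem{Sa} T. Sakai, Riemannian Geometry, American Mathematical Society, 1996.
\bibitem{Ud} C. Udri\c{s}te, Convex Functions and Optimization Methods on Riemannian Manifolds, Kluwer, 1994.
\bibitem{WLLY} J. Wang, C. Li, G. L\'opez, J.-C. Yao, Proximal point algorithms on Hadamard manifolds: linear convergence and finite termination, SIAM J. Optim. 26 (2016), 2696--2729.
\end{thebibliography}

\end{document}
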